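\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\krel}{{k^\delta_{\mathrm{rel}}}}
\newcommand{\xrel}{x^\delta_{\krel}}
\newcommand{\kdp}{k^\delta_{\mathrm{dp}}}
\newcommand{\kbal}{k^\delta_{\mathrm{bal}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\title{Oracle Inequalities for Arbitrary Statistical Inverse Problems and the Exact Price of Adaptation across Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

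\begin{document}
\maketitle

\begin{abstract}
For severely ill-posed problems under white noise, no data-driven method attains the risk of the best regularisation parameter up to a constant: a logarithm is lost in the worst case. We show that a fixed solution has to pay this logarithm only once, in total over all noise levels. For one balancing rule, every compact operator, every ordered filter and every solution, the ratio of the Gaussian risk to the oracle risk has logarithmic mean bounded by an absolute constant. Under white noise with only second moments and no independence, we obtain a full probabilistic oracle inequality in the strong norm outside a small set of noise levels. For every operator we then determine the exact mean of the unbounded part of the ratio to the spectral cut-off oracle. The best possible mean of the whole ratio is $1$ for subexponential and $3$ for superexponential decay of the singular values.
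\end{abstract}

\section{Introduction}

Let $K:\mathcal X\to\mathcal Y$ be an injective compact operator with dense range, acting between infinite-dimensional real Hilbert spaces. We want to recover $x^\dagger\in\mathcal X$ from
\begin{equation}
y^\delta=Kx^\dagger+\delta Z .
\end{equation}
The noise level $\delta>0$ is known. By white noise we mean a linear process $y\mapsto(Z,y)$ with
\begin{enumerate}[(i)]
\item $\E[(Z,y)]=0$,
\item $\E[(Z,y)(Z,y')]=(y,y')$
\end{enumerate}
for all $y,y'\in\mathcal Y$. Let $(\sigma_j,v_j,u_j)_{j\in\N}$ be the singular system of $K$, with $Kv_j=\sigma_ju_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$, and put $Z_j:=(Z,u_j)$. These variables need not be independent. The spectral cut-off estimators and their normalised variances are
\begin{equation}\label{cutoff}
x_k^\delta:=\sum_{j=1}^k\frac{(y^\delta,u_j)}{\sigma_j}v_j,\qquad V_k:=\sum_{j=1}^k\frac1{\sigma_j^2},\qquad k\in\N=\{1,2,\dots\}.
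\end{equation}
One would like to choose $k$ from the data so that the error is within a constant factor of the best possible one, whatever $K$ and $x^\dagger$ are.

For polynomially decaying singular values and Gaussian noise such oracle inequalities are classical \cite{CGPT,CG}. Jahn \cite{Jahn} pursued the goal for arbitrary $K$ and for noise with independent, identically distributed components of finite variance, using the modified discrepancy principle
\begin{equation}\label{dp}
\kdp:=\max_{m\in\N}\ \min\Big\{k\ge0~:~\sum_{j=k+1}^m(y^\delta,u_j)^2\le\tau^2m\delta^2\Big\},\qquad\tau>1;
\end{equation}
see \cite{Jahn2} for other filters. He obtained a full oracle inequality for the prediction error. His bound in the strong norm contains an additional term, which may dominate and which he removed for polynomial decay and noise with four moments.

Some loss is unavoidable for general $K$. Tsybakov \cite{Tsy} and Golubev \cite{Gol04} showed that adaptation costs a logarithmic factor in mean square when the singular values decay exponentially; see also \cite{CGLT}. Accordingly, the oracle inequalities for general operators of Golubev \cite{Gol10}, Spokoiny and Willrich \cite{SW} and Li and Werner \cite{LW} compare with an oracle whose variance is inflated, by a logarithmic factor in the exponential case.

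In the lower bounds, however, the unfavourable solution is chosen anew for each $\delta$. Regularisation theory usually fixes $x^\dagger$ and lets the data improve. We therefore ask at how many noise levels one and the same solution can be unfavourable, and how much it can cost in total.

We use the following form of Lepski's method \cite{Lep,MP}, which we call the \emph{relative balancing principle}. For $\tau\ge1$ and $p\in\{1,2\}$ let $\krel$ be the smallest minimiser of
\begin{equation}\label{rule}
G_k:=\log V_k+\sup_{m\ge k}\left\{\left(\frac{\|x_m^\delta-x_k^\delta\|}{\tau\delta\sqrt{V_m}}\right)^p-\log\frac{V_m}{V_k}\right\},\qquad k\in\N .
\end{equation}
The parameter $\tau$ depends neither on $\delta$ nor on $K$. The following is a special case of the results of Section \ref{sec:main}.

\begin{corollary}\label{cor}
Let $Z$ be Gaussian, $p=2$ and $\tau=9$. There is an absolute constant $C$ such that for all $K$ with $\|K\|\le1$, all $x^\dagger$ with $\|x^\dagger\|\le1$ and all $\delta_0\le1/2$,
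\begin{equation}\label{coreq}
\frac1{\log(1/\delta_0)}\int_{\delta_0}^1\frac{\E\|\xrel-x^\dagger\|^2}{\min_{k\in\N}\E\|x_k^\delta-x^\dagger\|^2}\,\frac{d\delta}{\delta}\le C .
\end{equation}
Now replace $\xrel$ by an arbitrary estimator. Take the upper limit of the left hand side as $\delta_0\to0$, then the supremum over $x^\dagger\in\mathcal X$, then the infimum over all estimators. The result equals $1$ if $\sigma_{j+1}/\sigma_j\to1$, and it equals $3$ if $\sigma_{j+1}/\sigma_j\to0$.
\end{corollary}

Thus the integral of the ratio over all noise levels down to $\delta_0$ is of the same order, $\log(1/\delta_0)$, as its worst-case value at the single level $\delta_0$. The value $1$ applies for instance to $\sigma_j=\exp(-j^a)$ for every $0<a<1$. The value $3$ applies for every $a>1$, and in particular to the backward heat equation on an interval.

Section \ref{sec:main} contains the general statements, including those for other filters and for non-Gaussian noise. In Section \ref{sec:comp} we show that the modified discrepancy principle and the usual balancing principle do not satisfy \eqref{coreq}, and we discuss related ideas. The theorems are proved in Section \ref{sec:proofs}.

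\section{Main Results}\label{sec:main}

The first two theorems hold for any ordered filter. Let $0\le h_{k,j}\le h_{k+1,j}\le1$ with $h_{k,j}\to1$ as $k\to\infty$, and generalise \eqref{cutoff} to
\[
x_k^\delta:=\sum_{j=1}^\infty h_{k,j}\frac{(y^\delta,u_j)}{\sigma_j}v_j,\qquad
V_k:=\sum_{j=1}^\infty\frac{h_{k,j}^2}{\sigma_j^2},\qquad
S_k:=\sum_{j=1}^\infty\frac{h_{k,j}^2}{\sigma_j^2}Z_j^2 .
\]
We assume $0<V_k<\infty$. This covers spectral cut-off for every $K$, and Landweber iteration and (iterated) Tikhonov regularisation for Hilbert--Schmidt operators. Both $V_k$ and $S_k$ increase with $k$, and $\E S_k=V_k\to\infty$. The bias $b_k:=\|x_k^0-x^\dagger\|$ decreases to zero. The oracle risk is
\[
r(\delta):=\min_{k\in\N}\E\|x_k^\delta-x^\dagger\|^2=\min_{k\in\N}\left(b_k^2+\delta^2V_k\right).
\]
It is increasing, tends to zero with $\delta$, and satisfies $r(c\delta)\le c^2r(\delta)$ for $c\ge1$. The logarithm lost in the worst case is
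\begin{equation}\label{defL}
\LL(\delta):=\log\frac{r(\delta)}{\delta^2V_1},\qquad 0\le\LL(\delta)\le\log\left(1+\frac{\|x^\dagger\|^2}{\delta^2V_1}\right).
\end{equation}

To describe the actual loss at a given noise level we apply Lepski's method to exact data. Set
\[
D_{k,m}:=\|x_m^0-x_k^0\|,\qquad d_k:=\sup_{m\ge k}\frac{D_{k,m}}{\sqrt{V_m}},\qquad \ell(\eta):=\min\{k\in\N~:~d_k\le\eta\}.
\]
For $k\le m$ the ordering of the filter gives $D_{k,m}\le b_k$, and $D_{k,m}$ decreases in $k$. Hence $d_k$ decreases to zero, and $\ell(\eta)$ is finite for every $\eta>0$.

\begin{proposition}\label{prop:ell}
For all $\eta>0$ we have $\eta^2V_{\ell(\eta)}\le r(\eta)$, and $b_k^2\le2r(\eta)$ whenever $k\ge\ell(\eta)$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:ell}]
Let $j$ attain the minimum in $r(\eta)$ and write $\ell=\ell(\eta)$. If $\ell\le j$, then $\eta^2V_\ell\le\eta^2V_j$ and $b_\ell\le D_{\ell,j}+b_j\le\eta\sqrt{V_j}+b_j$. If $\ell>j$, then $b_\ell\le b_j$. Moreover $d_{\ell-1}>\eta$, so some $m\ge\ell$ satisfies $\eta\sqrt{V_\ell}\le\eta\sqrt{V_m}<D_{\ell-1,m}\le b_{\ell-1}\le b_j$. Both claims follow in either case.
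\end{proof}

The loss will be large only shortly after the variance of this deterministic choice has made a large jump. We define
\begin{equation}\label{defPsi}
\Delta(\eta):=\log\frac{V_{\ell(\eta)}}{V_{\ell(64\eta)}},\qquad
\Psi(\delta):=\sum_{n\ge3}8^{np}\,\chi_{\left\{42\,\Delta(8^{n-1}\tau\delta)\ge8^{np}\right\}} .
\end{equation}
The function $\Psi$ does not depend on the noise distribution. Its integral obeys the same bound as its individual values.

\begin{proposition}\label{prop:Psi}
For all $\delta>0$,
\[
\Psi(\delta)\le48\sup_{\eta\ge\delta}\Delta(\eta)\le48\,\LL(\delta)\qquad\text{and}\qquad\int_\delta^\infty\Psi(s)\frac{ds}s\le200\,\LL(\delta).
\]
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:Psi}]
The function $\Lambda(\eta):=\log(V_{\ell(\eta)}/V_1)$ decreases and vanishes for large $\eta$. Proposition \ref{prop:ell} gives $\Lambda(\delta)\le\LL(\delta)$, and $\Delta(\eta)=\Lambda(\eta)-\Lambda(64\eta)$. The numbers $8^{np}$ not exceeding a given $y$ sum to at most $8y/7$. This proves the first claim. For the second, substitute $\eta=8^{n-1}\tau s$ in the $n$-th term:
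\begin{align*}
\int_\delta^\infty\Psi(s)\frac{ds}s&\le\int_\delta^\infty\sum_{n\ge3}8^{np}\chi_{\{42\Delta(\eta)\ge8^{np}\}}\frac{d\eta}\eta
\le48\int_\delta^\infty\Delta(\eta)\frac{d\eta}\eta\\
&=48\int_\delta^{64\delta}\Lambda(\eta)\frac{d\eta}\eta\le48\log(64)\,\LL(\delta).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th1}
Let $Z$ be Gaussian, $p=2$ and $\tau\ge9$. There is an absolute constant $C$ such that for every $K$, every ordered filter, every $x^\dagger\in\mathcal X$ and every $\delta>0$,
\[
\E\|\xrel-x^\dagger\|^2\le C\tau^2\big(1+\Psi(\delta)\big)\min_{k\in\N}\E\|x_k^\delta-x^\dagger\|^2 .
\]
\end{theorem}

By Proposition \ref{prop:Psi}, the rule never loses more than the usual logarithm, and on logarithmic average it loses a constant. The next result needs nothing beyond (i) and (ii). To compare with the best realised error we use
\[
\alpha(s):=\sup_{j\in\N}\PP(|Z_j|<s).
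\]
If the $Z_j$ are identically distributed and have no atom at zero, then $\alpha(s)\to0$ as $s\to0$.

\begin{theorem}\label{th2}
Let $Z$ be arbitrary white noise, $p=1$ and $\tau\ge1$. For every $K$, every ordered filter and every $x^\dagger\in\mathcal X$ we have $\xrel\to x^\dagger$ in probability as $\delta\to0$. For $M\ge512$ the set $\mathcal D_M:=\{\delta>0:\Psi(\delta)\ge M\}$ satisfies
\begin{equation}\label{exc}
\int_{\mathcal D_M\cap[\delta_0,\infty)}\frac{d\delta}\delta\le\frac{200}M\LL(\delta_0)\qquad\text{for all }\delta_0>0,
\end{equation}
and for every $\delta\notin\mathcal D_M$,
\begin{equation}\label{th2a}
\PP\left(\|\xrel-x^\dagger\|\le15\tau M\sqrt{r(\delta)}\right)\ge1-\frac{40}{\tau^2\log M}.
\end{equation}
For spectral cut-off and $\delta\notin\mathcal D_M$ we also have
\begin{equation}\label{th2b}
\PP\left(\|\xrel-x^\dagger\|\le30\tau M^2\min_{k\in\N}\|x_k^\delta-x^\dagger\|\right)\ge1-\frac{40}{\tau^2\log M}-2\alpha(1/M).
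\end{equation}
\end{theorem}

Inequality \eqref{th2b} is a strong-norm oracle inequality of the type studied in \cite{Jahn}. It has no additional term and no condition on the operator or the solution. By \eqref{defL} and \eqref{exc}, the excluded noise levels have upper logarithmic density at most $400/M$.

We now determine the exact price. For the rest of this section $Z$ is Gaussian, and $V_k$ and $r(\delta)$ refer to spectral cut-off. An estimator $\hat x^\delta$ is any jointly measurable $\mathcal X$-valued function of $\delta$ and $((y^\delta,u_j))_{j\in\N}$. Its oracle ratio, and the upper logarithmic mean of a function $f\ge0$, are
\[
Q(\delta):=\frac{\E\|\hat x^\delta-x^\dagger\|^2}{r(\delta)},\qquad
\av f:=\limsup_{\delta_0\to0}\frac1{\log(1/\delta_0)}\int_{\delta_0}^1f(\delta)\frac{d\delta}\delta .
\]
The operator enters through the share of the last component in the variance,
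\[
\gamma:=\limsup_{j\to\infty}\frac{w_j}{V_j}\in[0,1],\qquad w_j:=\sigma_j^{-2}.
\]

\begin{theorem}\label{th3}
Let $Z$ be Gaussian and let $K$ be arbitrary.
\begin{enumerate}[(a)]
\item For every estimator, all $x^\dagger$ in a residual subset of $\mathcal X$ satisfy
\[
\av Q\ge1+2\gamma\qquad\text{and}\qquad\av{(Q-C)_+}\ge2\gamma\quad\text{for all }C>0 .
\]
\item For every $\eps>0$ there are an estimator and a constant $C=C(K,\eps)$ such that $\av{(Q-C)_+}\le2\gamma+\eps$ for all $x^\dagger\in\mathcal X$.
\item Suppose that for every $\vartheta>0$
\begin{equation}\label{nonexp}
\#\{j\le k~:~w_j\ge\vartheta V_j\}=o(\log V_k)\qquad\text{as }k\to\infty .
\end{equation}
Then (b) holds with $C=1$, and consequently
\[
\inf_{\hat x}\ \sup_{x^\dagger\in\mathcal X}\ \av Q=1+2\gamma .
\]
\end{enumerate}
\end{theorem}

So for every operator, the part of the ratio which no constant can absorb has optimal mean exactly $2\gamma$. Since $\gamma=0$ implies \eqref{nonexp}, the optimal value of $\av Q$ is one if and only if $\gamma=0$. If $\gamma>0$, then (a) and the bound $(Q-C)_+\le C^{1-q}Q^q$ show that every estimator has $\av{Q^q}=\infty$ for all $q>1$ at a generic solution. Thus $\Psi$ cannot be dropped from Theorem \ref{th1}, and \eqref{coreq} fails for any higher power of the ratio.

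Condition \eqref{nonexp} holds for both slower and faster than exponential decay. It fails if $\sigma_{j+1}/\sigma_j\to\rho\in(0,1)$. In that case $\gamma=1-\rho^2$, so (a) and (b) give the exact value $2(1-\rho^2)$ for the unbounded part. The optimal value of $\av Q$ itself then lies between $3-2\rho^2$ and an absolute constant, and we do not determine it.

\section{Comparison to other parameter choice strategies}\label{sec:comp}

A rule has to protect itself against large noise in components far beyond the optimal truncation level. The usual protection is a threshold which, measured in standard deviations, grows with the index or with $1/\delta$. The balancing principle, for example, takes the form
\begin{equation}\label{bal}
\kbal:=\min\left\{k\le D~:~\|x_m^\delta-x_k^\delta\|\le\kappa_{k,m}\delta\sqrt{V_m}\ \text{ for all }k<m\le D\right\}.
\end{equation}
Example 3.1 in \cite{Jahn} shows that a constant $\kappa$ does not even give convergence in probability. For mean square bounds one takes $\kappa_{k,m}^2$ at least of order $\log(1/\delta)$ or $\log V_k$; compare \cite{MP,LW}. This protection can be costly at every noise level, even for a very regular solution.

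\begin{example}
Consider spectral cut-off with Gaussian noise, $\sigma_j^2=e^{-j}$ and $(x^\dagger,v_j)^2=e^{-j}$. Then $V_k\asymp e^k$, $b_k^2\asymp e^{-k}$ and $d_k\asymp e^{-k}$, and $r(\delta)\asymp\delta$ for $\delta\le1$. Hence $\Delta$ is bounded. By Proposition \ref{prop:Psi} and Theorem \ref{th1}, the relative balancing principle has a bounded oracle ratio over all $\delta$.

For $c>0$ let $k_\delta$ be the smallest $k$ with $e^{-k}\le c\delta\sqrt k$. Then $k_\delta\sim\log(1/\delta)$ and $b_{k_\delta}^2\asymp\delta\sqrt{\log(1/\delta)}$.

For the rule \eqref{dp} take $c=(\tau-1)/2$. We have $\sum_{j>k_\delta}(Kx^\dagger,u_j)^2\le c^2\delta^2k_\delta$. By the strong law of large numbers, with probability tending to one, $\sum_{j\le m}Z_j^2\le(\tau+1)^2m/4$ for all $m\ge k_\delta$. The triangle inequality then gives $\kdp\le k_\delta$.

For the rule \eqref{bal} assume $D=O(\log(1/\delta))$ and $\kappa_{k,m}\ge2c\sqrt k$ for some $c>0$. We have $d_{k_\delta}\le e^{-k_\delta}\le c\delta\sqrt{k_\delta}$. With probability tending to one, $\max_{m\le D}S_m/V_m\le\max_{j\le D}Z_j^2\le c^2k_\delta$, and then $\kbal\le k_\delta$.

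Both rules therefore have $Q(\delta)\gtrsim\sqrt{\log(1/\delta)}$ for all small $\delta$, and so $\av Q=\infty$.
\end{example}

In \eqref{rule} the evidence needed to pass from $k$ to $m$ is governed by the ratio $V_m/V_k$. Short steps are cheap wherever they occur. A long step may be taken late, but as $\delta$ decreases the deterministic index $\ell(\delta)$ crosses each range of variances only once. This is what Proposition \ref{prop:Psi} exploits.

Several ingredients have precedents. Minimising a variance term plus a supremum of pairwise comparisons is the device of Goldenshluger and Lepski \cite{GL}. The hardened balancing principle (see \cite{BR}) also combines the normalised Lepski statistic with the variance, and critical values depending on both indices are used in \cite{SW,LW}. Van Erven, Gr\"unwald and de Rooij \cite{EGR} observed, for the conflict between AIC and BIC, that an obstruction at fixed sample size can disappear for cumulative risk. The blocks in the proof of Theorem \ref{th3} follow the idea of Cavalier and Tsybakov \cite{CT}. Our lower bound integrates a two-point argument of the kind used in \cite{Lep,BL,Tsy}.

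The closest result in inverse problems is the average-case analysis of Bauer and Rei\ss{} \cite{BR}. They avoid the logarithm, even without knowing $\delta$, by averaging over a Gaussian prior under geometric growth conditions on bias and variance. Corollary \ref{cor} has a similar interpretation. The index $\krel$ is unchanged when $y^\delta$ and $\delta$ are multiplied by the same number. So \eqref{coreq} is also an average, at a fixed noise level, over the multiples of $x^\dagger$. Only the amplitude of the solution is randomised, and its shape is arbitrary.

The comparison in this section is theoretical. We have not optimised the constants in Theorems \ref{th1} and \ref{th2}, and we make no claim about numerical performance.

\section{Proofs}\label{sec:proofs}

Write $L_k:=\log V_k$ and $z_m:=\sqrt{S_m/V_m}/\tau$. We control the noise from index $k$ onwards by
\[
\Xi_k:=\sup_{m\ge k}\left\{2z_m^p-(L_m-L_k)\right\}\ge0 .
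\]
Its tail can be bounded uniformly in $k$ and $K$.

\begin{proposition}\label{prop:noise}
For arbitrary white noise and $p=1$ we have $\PP(\Xi_k>s)\le22/(\tau^2s)$ for $s\ge1$. For Gaussian noise, $p=2$ and $\tau\ge9$ we have $\PP(\Xi_k>s)\le2e^{-3s}$ for $s\ge0$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:noise}]
Group the indices $m\ge k$ by $i=\lfloor L_m-L_k\rfloor$, and let $m_i$ be the largest element of a nonempty group. Within this group $S_m/V_m\le eS_{m_i}/V_{m_i}$. Hence
\[
\PP(\Xi_k>s)\le\sum_i\PP\left(\frac{S_{m_i}}{V_{m_i}}>\frac{\tau^2}e\Big(\frac{s+i}2\Big)^{2/p}\right).
\]
For $p=1$, Markov's inequality bounds the sum by $4e\tau^{-2}\sum_{i\ge0}(s+i)^{-2}\le8e/(\tau^2s)$. In the Gaussian case note that $S_m/V_m$ is a convex combination of the $Z_j^2$, so $\E\exp(S_m/(4V_m))\le\sqrt2$. Since $\tau^2/(8e)\ge3$, the sum is at most $\sqrt2\sum_{i\ge0}e^{-3(s+i)}\le2e^{-3s}$.
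\end{proof}

For $k\le m$ the norms $\|x_m^\delta-x_k^\delta\|$ and $D_{k,m}$ differ by at most $\delta\sqrt{S_m}$, because $0\le h_{m,j}-h_{k,j}\le h_{m,j}$. With $(a+b)^p\le2a^p+2b^p$ this yields, for all $m\ge k$,
\begin{equation}\label{Gbounds}
\frac12\left(\frac{D_{k,m}}{\tau\delta\sqrt{V_m}}\right)^p-z_m^p+2L_k-L_m\ \le\ G_k\ \le\ L_k+2\left(\frac{d_k}{\tau\delta}\right)^p+\Xi_k .
\end{equation}
In particular $G_k$ is almost surely finite. As $G_k\ge L_k\to\infty$, the index $\krel$ is well defined.

For $n\ge0$ put
\[
\eta_n:=8^n\tau\delta,\qquad\ell_n:=\ell(\eta_n),\qquad\Omega_n:=\{\ell_{n+1}\le\krel<\ell_n\}.
\]
The sequence $\ell_n$ decreases and is eventually equal to one. The next proposition holds pathwise. Its first part limits late stopping and its second part limits early stopping.

\begin{proposition}\label{prop:path}
We have
\begin{equation}\label{late}
\delta^2S_{\krel}\le r(\tau\delta)\exp\big(2+(1+2/p)\,\Xi_{\ell_0}\big).
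\end{equation}
For $n\ge3$, on the event $\Omega_n$,
\begin{equation}\label{early}
42\,\Delta(\eta_{n-1})\ge8^{np}\qquad\text{or}\qquad18\,\Xi_{\ell_{n+1}}>8^{np}.
\end{equation}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:path}]
Write $k=\krel$. By \eqref{Gbounds}, $L_k\le G_k\le G_{\ell_0}\le L_{\ell_0}+2+\Xi_{\ell_0}$. For $m=\max(k,\ell_0)$ this gives $L_m-L_{\ell_0}\le2+\Xi_{\ell_0}$. The definition of $\Xi_{\ell_0}$ then gives $z_m^p\le1+\Xi_{\ell_0}\le\exp(\Xi_{\ell_0})$. Therefore
\[
\delta^2S_k\le\tau^2\delta^2V_mz_m^2\le\tau^2\delta^2V_{\ell_0}\exp\big(2+(1+2/p)\Xi_{\ell_0}\big),
\]
and \eqref{late} follows from Proposition \ref{prop:ell}.

Now assume that $\Omega_n$ occurs. Abbreviate $k':=\ell_{n-1}$, $k'':=\ell_{n+1}$, $\Xi:=\Xi_{k''}$ and $\Delta:=\Delta(\eta_{n-1})=L_{k'}-L_{k''}$. Then $k''\le k<k'$ and $\eta_n<d_k\le8\eta_n$. Choose $m>k$ with $D_{k,m}>\eta_n\sqrt{V_m}$. If $m>k'$, then
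\[
\eta_n\sqrt{V_m}<D_{k,k'}+D_{k',m}\le8\eta_n\sqrt{V_{k'}}+\tfrac18\eta_n\sqrt{V_m},
\]
so that $L_m\le L_{k'}+2\log(64/7)$. In every case, therefore, $L_m-L_{k''}\le\Delta+5$, and hence $z_m^p\le(\Xi+\Delta+5)/2$. The lower bound in \eqref{Gbounds} gives
\[
G_k\ge L_{k''}+\tfrac128^{np}-\tfrac12\Xi-\tfrac32(\Delta+5).
\]
Since $\Xi_{k'}\le\Xi+\Delta$, the upper bound in \eqref{Gbounds} gives
\[
G_{k'}\le L_{k''}+\tfrac148^{np}+\Xi+2\Delta .
\]
From $G_k\le G_{k'}$ we get $8^{np}\le14\Delta+6\Xi+30$. As $30<8^{np}/3$, this implies \eqref{early}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Proposition \ref{prop:noise} gives $\E\exp(2\Xi_{\ell_0})\le5$. By \eqref{late}, $\E[\delta^2S_{\krel}]\le5e^2r(\tau\delta)$.

Either $\krel\ge\ell_3$, or $\Omega_n$ occurs for some $n\ge3$. By Proposition \ref{prop:ell}, $b_{\krel}^2\le2\cdot64^3r(\tau\delta)$ in the first case and $b_{\krel}^2\le2\cdot64^{n+1}r(\tau\delta)$ in the second. By \eqref{early} and Proposition \ref{prop:noise},
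\[
\PP(\Omega_n)\le\chi_{\{42\Delta(\eta_{n-1})\ge64^n\}}+2\exp(-64^n/6).
\]
Summation gives
\[
\E\, b_{\krel}^2\le128\,r(\tau\delta)\Big(64^2+\Psi(\delta)+2\sum_{n\ge3}64^ne^{-64^n/6}\Big).
\]
The claim follows from $\|x_k^\delta-x^\dagger\|^2\le2b_k^2+2\delta^2S_k$ and $r(\tau\delta)\le\tau^2r(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The bound \eqref{exc} follows from Proposition \ref{prop:Psi} and Markov's inequality.

Let $\Psi(\delta)<M$, and let $n_1\ge3$ be the smallest integer with $8^{n_1}\ge M$. For $n\ge n_1$ the first alternative in \eqref{early} is impossible. Hence
\[
\PP(\krel<\ell_{n_1})\le\sum_{n\ge n_1}\frac{22\cdot18}{\tau^28^n}\le\frac{453}{\tau^2M}.
\]
Since $\eta_{n_1}\le8M\tau\delta$, Proposition \ref{prop:ell} shows that
\begin{equation}\label{biasprob}
\PP\left(b_{\krel}^2\le2r(8M\tau\delta)\right)\ge1-\frac{453}{\tau^2M}.
\end{equation}
Next, $\Xi_{\ell_0}\le\frac23\log M$ with probability at least $1-33/(\tau^2\log M)$. In that case \eqref{late} gives $\delta^2S_{\krel}\le e^2M^2\tau^2r(\delta)$. On the intersection of the two events the error is at most $(\sqrt{128}+e)\tau M\sqrt{r(\delta)}$. As $453/M\le7/\log M$ for $M\ge512$, we obtain \eqref{th2a}.

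For the convergence statement take $M=\delta^{-1/2}$. By Proposition \ref{prop:Psi} and \eqref{defL}, $\Psi(\delta)<M$ for all small $\delta$. So \eqref{biasprob} shows $b_{\krel}\to0$ in probability. The variables $\Xi_{\ell_0}$ are tight and $r(\tau\delta)\to0$, so \eqref{late} shows $\delta^2S_{\krel}\to0$ in probability.

For spectral cut-off we have $\|x_k^\delta-x^\dagger\|^2=b_k^2+\delta^2S_k$. Let $\bar k$ be the smallest $k$ with $\delta^2V_k\ge b_k^2$. Then $b_k^2\ge r(\delta)/2$ for $k<\bar k$, and $\delta^2V_{\bar k}\ge r(\delta)/2$. By Markov's inequality, with probability at least $1-2\alpha(1/M)$,
\[
\sum_{j\le\bar k}\sigma_j^{-2}\chi_{\{|Z_j|<1/M\}}\le V_{\bar k}/2,\qquad\text{and hence}\qquad S_{\bar k}\ge\frac{V_{\bar k}}{2M^2}.
\]
On this event $\min_k\|x_k^\delta-x^\dagger\|^2\ge r(\delta)/(4M^2)$. Together with \eqref{th2a} this proves \eqref{th2b}.
\end{proof}

In the proof of Theorem \ref{th3} we write $\delta=e^{-t/2}$ and regard all quantities as functions of $t$. Then $\av f=\limsup_{T\to\infty}T^{-1}\int_0^Tf\,dt$.

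\begin{proof}[Proof of Theorem \ref{th3}(a)]
Fix an estimator, and write $Q_x$ and $r_x$ to show the dependence on the solution. Let either $\varphi(y)=y$ and $c_*=1+2\gamma$, or $\varphi(y)=(y-C)_+$ with $C\in\N$ and $c_*=2\gamma$. For rational $0\le c<c_*$ and $n\in\N$ put
\[
\mathcal F:=\Big\{x\in\mathcal X~:~\int_0^T\varphi(Q_x)\,dt\le cT\ \text{ for all }T\ge n\Big\}.
\]
These countably many sets cover all solutions violating (a). It suffices to show that each is closed and has empty interior.

The law of the data depends continuously on $x$ in total variation. Truncating the loss shows that the risk is lower semicontinuous in $x$. The oracle risk is continuous and positive. Thus $\mathcal F$ is closed by Fatou's lemma.

Suppose that $\mathcal F$ contains a closed ball of radius $R>0$. We may assume that its centre $x_0$ lies in the span of $v_1,\dots,v_{k_0}$ for some $k_0\ge1$. Fix $\eps\in(0,1/2)$ and let $j\to\infty$ along a sequence on which $w_j/V_j\to\gamma$. Put
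\[
x_1:=x_0+Rv_j\in\mathcal F,\qquad t_j:=\log(w_j/R^2),\qquad T:=t_j+\log\big(2(1-\eps)t_j\big).
\]
Then $T/t_j\to1$. Since $x_0\in\mathcal F$, we have $\int_0^TQ_{x_0}dt=O(T)$. The set $\mathcal N:=\{t\in[0,T]:Q_{x_0}>T^2\}$ therefore has measure $O(1/T)$.

Let $t\in[\eps t_j,T]\setminus\mathcal N$. Denote by $\PP_0,\PP_1$ the laws of the data under $x_0,x_1$, and let $E:=\{(\hat x^\delta,v_j)>\eps R\}$. As $r_{x_0}\le e^{-t}V_{k_0}$, Markov's inequality gives $\PP_0(E)=O(T^2e^{-t})$. Under $\PP_1$ the variable $\log(d\PP_1/d\PP_0)$ is Gaussian with mean $\theta^2/2$ and variance $\theta^2$, where $\theta^2=e^{t-t_j}$. For large $j$ we have $\theta^2\le2(1-\eps)t$. Splitting according to whether this variable exceeds $(1-\eps/2)t$, we get
\[
\PP_1(E)\le\frac{\theta^2}{(\eps t/2)^2}+e^{(1-\eps/2)t}\,\PP_0(E)\le\frac8{\eps^2t}+O\big(T^2e^{-\eps t/2}\big)\le\eps
\]
for large $j$, uniformly in $t$. The risk at $x_1$ is therefore at least $(1-\eps)^3R^2$.

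On the other hand $r_{x_1}\le\min(R^2+e^{-t}V_{k_0},\,e^{-t}V_j)$. For large $j$ and the same values of $t$ this gives
\[
Q_{x_1}\ge(1-\eps)^4\qquad\text{and}\qquad Q_{x_1}\ge(1-\eps)^3\frac{w_j}{V_j}e^{t-t_j}.
\]
The integral of $e^{t-t_j}$ over $[t_j,T]\setminus\mathcal N$ is $2(1-\eps)t_j-O(1)$, and $T-t_j=o(T)$. Hence
\[
\int_0^{t_j}Q_{x_1}dt\ge(1-\eps)^5T-o(T),\qquad\int_{t_j}^T\varphi(Q_{x_1})\,dt\ge2\gamma(1-\eps)^4T-o(T).
\]
For either choice of $\varphi$ and small $\eps$, this contradicts $x_1\in\mathcal F$.
\end{proof}

For the upper bound we need a counterpart of Proposition \ref{prop:Psi} that loses no constant. It says that the signal discarded by a penalised rule, integrated over $t$, is at most the largest penalty. It is a deterministic relative of the identity between mutual information and integrated mean square error \cite{GSV}.

\begin{proposition}\label{prop:amort}
Let $0=P_1\le\dots\le P_N$. Let $g_2,\dots,g_N:\R\to[0,\infty)$ satisfy $g_i(t-s)\le e^{-s}g_i(t)$ for all $t\in\R$, $s>0$. Let $\hat n(t)\in\N$ be measurable and such that, for almost every $t$,
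\[
\sum_{\hat n(t)<i\le m}g_i(t)\le P_m-P_{\hat n(t)}\qquad\text{whenever }\hat n(t)<m\le N .
\]
Then $\int_0^T\sum_{\hat n(t)<i\le N}g_i(t)\,dt\le P_N$ for every $T>0$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:amort}]
Put $B_n(t):=\sum_{n<i\le N}g_i(t)$ and $F(t):=\min_{n\le N}(B_n(t)+P_n)\in[0,P_N]$. Let $n(t)$ be the smallest minimiser. If $\hat n(t)<n(t)$, the hypothesis with $m=n(t)$ would make $\hat n(t)$ a minimiser as well. So $\hat n(t)\ge n(t)$, and $B_{\hat n(t)}(t)\le B_{n(t)}(t)$, for almost every $t$. For $s>0$,
\[
F(t-s)\le e^{-s}B_{n(t)}(t)+P_{n(t)}=F(t)-(1-e^{-s})B_{n(t)}(t).
\]
Integration gives $(1-e^{-s})\int_0^TB_{n(t)}(t)\,dt\le\int_{T-s}^TF\,dt\le sP_N$. Let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(b) and (c)]
Fix $\eps\in(0,1/2]$. Two further parameters, $\vartheta\in(0,\eps/2]$ and $H\ge2$, will be taken small and large respectively, depending only on $K$ and $\eps$. The letter $c$ denotes constants which depend on $K$ and $\eps$, but not on $\vartheta$, $H$, $\delta$ or $x^\dagger$.

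\medskip\noindent\emph{Step 1: The estimator.}
Partition $\N$ into consecutive blocks $I_1,I_2,\dots$. The block $I_i$ starts at the first unused index $j_i$ and contains all $k\ge j_i$ with $V_k\le(1+\eps)V_{j_i}$. Let $k_i$ be its last element and $U_i:=V_{k_i}$. Since $V_{j_{i+1}}>(1+\eps)V_{j_i}$,
\begin{equation}\label{geom}
U_m\ge(1+\eps)^{m-n-1}U_n\quad(m\ge n),\qquad\sum_{i\le n}U_i\le\frac3\eps U_n .
\end{equation}
We normalise signal and noise on each block:
\[
\mu_i:=\left(\frac{(x^\dagger,v_j)}{\delta\sqrt{U_i}}\right)_{j\in I_i},\qquad
\zeta_i:=\left(\sqrt{\frac{w_j}{U_i}}\,Z_j\right)_{j\in I_i}.
\]
Put $a_i:=\|\mu_i\|^2$, $\nu_i:=\E\|\zeta_i\|^2\le1$ and $A_i:=\|\mu_i+\zeta_i\|^2$. The last quantity is observable. Write $\mu_i=\sqrt{a_i}\,e_i$ with a unit vector $e_i$. We use the same $Z$ for all $t$. Then $a_i$ is proportional to $e^t$, while $e_i$ and $\zeta_i$ do not depend on $t$. By Jensen's inequality each moment of $\|\zeta_i\|$ is bounded uniformly in $i$.

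Call block $i$ \emph{regular} if $w_{k_i+1}\le\vartheta U_i$. In that case every entry of $\zeta_i$ has variance at most $\vartheta$, and
\[
(1+\vartheta)U_i\ge V_{k_i+1}>(1+\eps)V_{j_i}\ge(1+\eps)(1-\nu_i)U_i .
\]
So regular blocks satisfy
\begin{equation}\label{regular}
\nu_i\ge\eps/3,\qquad\operatorname{Var}\|\zeta_i\|^2\le2\vartheta\nu_i,\qquad\E(e_i,\zeta_i)^2\le\vartheta .
\end{equation}
A regular block is \emph{active} if $A_i>2\nu_i$, and an irregular block is active if $A_i>H$. Let $\bar A_i:=A_i$ for active blocks and $\bar A_i:=0$ otherwise.

Choose $n_0\ge1$ such that $w_j\le(\gamma+\eps)V_j$ for all $j>k_{n_0}$. Let $\hat n$ be the smallest maximiser over $n\ge n_0$ of
\begin{equation}\label{crit}
\sum_{i\le n}\bar A_i-\beta\log U_n,\qquad\beta:=2(\gamma+\eps)\frac{1+2\eps}{1-\eps}.
\end{equation}
Its existence is shown in Step 2. We \emph{keep} block $i$ if it is active and $i\le\hat n$. The estimator $\hat x^\delta$ is the sum of $\sigma_j^{-1}(y^\delta,u_j)v_j$ over all $j$ in kept blocks. Its error is
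\begin{equation}\label{loss}
\|\hat x^\delta-x^\dagger\|^2=\delta^2\sum_iU_iJ_i,\qquad J_i:=\|\zeta_i\|^2\chi_{\{i\text{ kept}\}}+a_i\chi_{\{i\text{ not kept}\}} .
\end{equation}
Write $r=r(\delta)$, let $k^\circ$ be the smallest index attaining it, and let $I_{n^\circ}$ be the block containing $k^\circ$. Then
\begin{equation}\label{oracleblock}
\delta^2\sum_{i\le n^\circ}U_i\nu_i=\delta^2U_{n^\circ}\le(1+\eps)\delta^2V_{k^\circ},\qquad\delta^2\sum_{i>n^\circ}U_ia_i\le b_{k^\circ}^2 .
\end{equation}

\medskip\noindent\emph{Step 2: The upper tail of $\hat n$.}
Let $n^*$ be the smallest $n\ge\max(n_0,n^\circ)$ with $\delta^2U_{n+1}\ge6r/\eps$. By \eqref{oracleblock} and $r\ge\delta^2V_1$ we have $\delta^2U_{n^*}\le cr$, and $a_i\le\eps/6$ for $i>n^*$. Put
\[
\lambda:=\frac{1-\eps}{2(\gamma+\eps)},\qquad\lambda':=\frac{1-\eps/2}{2(\gamma+\eps)},
\]
so that $\lambda\beta=1+2\eps$. For $i>n^*$ the entries of $\zeta_i$ have variances $\omega_j\le\gamma+\eps$. Hence $1-2\lambda'\omega_j\ge\eps/2$ and
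\[
\E e^{\lambda'A_i}=\prod_{j\in I_i}(1-2\lambda'\omega_j)^{-1/2}\exp\left(\frac{\lambda'\mu_{i,j}^2}{1-2\lambda'\omega_j}\right)\le\exp\left(\frac{2\lambda'}\eps(\nu_i+a_i)\right)\le c .
\]
If such a block is regular, then $\E A_i\le2\nu_i-\eps/6$ and $\operatorname{Var}A_i\le6\vartheta$, so it is active with probability at most $216\vartheta/\eps^2$. If it is irregular, it is active with probability at most $2/H$. By H\"older's inequality, for small $\vartheta$ and large $H$,
\[
\E e^{\lambda\bar A_i}\le1+\big(\E e^{\lambda'A_i}\big)^{\lambda/\lambda'}\PP(i\text{ active})^{1-\lambda/\lambda'}\le(1+\eps)^\eps .
\]
The blocks are independent. For $m>n^*$, Chernoff's bound and \eqref{geom} therefore give
\[
\PP\Big(\sum_{n^*<i\le m}\bar A_i\ge\beta\log\frac{U_m}{U_{n^*}}\Big)\le(1+\eps)^{\eps(m-n^*)}\Big(\frac{U_{n^*}}{U_m}\Big)^{1+2\eps}\le2\Big(\frac{U_{n^*}}{U_m}\Big)^{1+\eps}.
\]
These probabilities are summable. So almost surely the criterion \eqref{crit} reaches its value at $n^*$ only finitely often, and $\hat n$ exists. Summing over $m\ge i$ gives $\PP(\hat n\ge i)\le c(U_{n^*}/U_i)^{1+\eps}$ for $i>n^*$. Define $q$ by $(1+\eps)(1-1/q)=1+\eps/2$. Using \eqref{geom} once more, we obtain
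\begin{equation}\label{tail}
\delta^2\sum_{i\ge1}U_i\,\PP(\hat n\ge i)^{1-1/q}\le c\,\delta^2U_{n^*}\le c\,r .
\end{equation}

\medskip\noindent\emph{Step 3: The blocks $i>n^\circ$.}
We have $J_i\le a_i+f_i\chi_{\{\hat n\ge i\}}$ with $f_i:=(\|\zeta_i\|^2-a_i)_+\chi_{\{i\text{ active}\}}$. Suppose $f_i>0$, so that $\|\mu_i\|<\|\zeta_i\|$. For a regular block,
\[
f_i=2\|\zeta_i\|^2+2(\mu_i,\zeta_i)-A_i\le2\big|\|\zeta_i\|^2-\nu_i\big|+2\|\zeta_i\|\,|(e_i,\zeta_i)| .
\]
For an irregular block $H<A_i\le4\|\zeta_i\|^2$, so $f_i\le4\|\zeta_i\|^4/H$. By \eqref{regular}, the moment bounds for $\|\zeta_i\|$ and H\"older's inequality, $\E f_i^q\to0$ as $\vartheta\to0$ and $H\to\infty$, uniformly in $i$, $\delta$ and $x^\dagger$. By H\"older's inequality and \eqref{tail} we can thus arrange that
\begin{equation}\label{beyond}
\delta^2\sum_{i>n^\circ}U_i\E J_i\le b_{k^\circ}^2+\eps r .
\end{equation}

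\medskip\noindent\emph{Step 4: The blocks $i\le n^\circ$.}
Call a regular block \emph{strong} if $a_i\ge(1+\eps)\nu_i$, and an irregular block strong if $a_i\ge2H$. Let $\Gamma_i(t)$ be the event that block $i$ is strong, that $|(e_i,\zeta_i)|\le\eps\sqrt{a_i}/8$, and that at least one of
\[
a_i\ge4,\qquad\|\zeta_i\|^2\ge(1-\eps/2)\nu_i
\]
holds. This event increases with $t$. On it $A_i\ge(1-\eps/4)a_i+\|\zeta_i\|^2$, which exceeds $2\nu_i$ for a regular block and $H$ for an irregular one. So on $\Gamma_i(t)$ the block is active, and
\begin{equation}\label{defg}
g_i(t):=(1-\eps)a_i\chi_{\Gamma_i(t)}\le\bar A_i,\qquad g_i(t-s)\le e^{-s}g_i(t)\quad(s>0).
\end{equation}
For a strong block we apply Markov's inequality to the fourth moment of $(e_i,\zeta_i)$ and, if $a_i<4$, Chebyshev's inequality to $\|\zeta_i\|^2$. With \eqref{regular} this gives $a_i\PP(\Gamma_i(t)^c)\le c\vartheta$ in the regular case and $a_i\PP(\Gamma_i(t)^c)\le c/H$ in the irregular case. We now fix $\vartheta$ and $H$ so that, in addition to the earlier requirements, these bounds and $\sqrt{2\vartheta}$ are at most $\eps^2$.

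From the definition of $J_i$,
\[
J_i\le\begin{cases}
(1+\eps)\nu_i+\big|\|\zeta_i\|^2-\nu_i\big|&\text{if $i$ is regular and not strong},\\
\|\zeta_i\|^2+a_i&\text{if $i$ is irregular and not strong},\\
\|\zeta_i\|^2+a_i\chi_{\Gamma_i(t)^c}+a_i\chi_{\Gamma_i(t)}\chi_{\{i>\hat n\}}&\text{if $i$ is strong}.
\end{cases}
\]
In all three cases
\[
\E J_i\le(1+\eps)\nu_i+\eps^2+a_i\chi_{\{i\text{ irregular},\ a_i<2H\}}+\frac1{1-\eps}\E\big[g_i\chi_{\{i>\hat n\}}\big].
\]
Insert this and \eqref{beyond} into \eqref{loss}, and use \eqref{geom}, \eqref{oracleblock} and $\delta^2U_i\le(1+\eps)r$ for $i\le n^\circ$. The result is
\begin{equation}\label{final}
Q\le1+8\eps+\Psi_1+\Psi_2,
\end{equation}
where
\[
\Psi_1:=\frac{1+\eps}{1-\eps}\,\E\sum_{\hat n<i\le n^\circ}g_i,\qquad
\Psi_2:=\frac{\delta^2}r\sum_{\substack{i\le n^\circ\\ i\text{ irregular}}}U_ia_i\chi_{\{a_i<2H\}}\le\frac{9H}\eps .
\]

\medskip\noindent\emph{Step 5: Integration.}
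Let $N=N(T)$ be the largest $n$ with $U_n\le2(\|x^\dagger\|^2+V_1)e^T$. For $t\in[0,T]$ we have $r\le\|x^\dagger\|^2+V_1$, and so $n^\circ\le N$ by \eqref{oracleblock}. By \eqref{defg} and the maximality of $\hat n$, Proposition \ref{prop:amort} applies for almost every realisation of $Z$, with $P_n=\beta\log(U_n/U_1)$. Since $P_N\le\beta T+O(1)$, Fubini's theorem gives
\[
\av{\Psi_1}\le\frac{1+\eps}{1-\eps}\,\beta .
\]
The right hand side tends to $2\gamma$ as $\eps\to0$. After renaming $\eps$, this and \eqref{final} prove (b).

Finally assume \eqref{nonexp}. If block $i$ is irregular, then $j=k_i+1$ satisfies $w_j\ge\vartheta V_j/2$. The number of irregular blocks $i\le N$ is therefore at most $1+o(\log U_N)=o(T)$. Each contributes at most $(1+\eps)2H$ to $\int_0^T\Psi_2\,dt$, because $a_i$ is proportional to $e^t$. Hence $\av{\Psi_2}=0$, and \eqref{final} gives $\av{(Q-1)_+}\le8\eps+\av{\Psi_1}$. Together with (a) this proves (c).
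\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Under the stated normalisation $V_1\ge1$, and \eqref{defL} gives $\LL(\delta_0)\le3\log(1/\delta_0)$. So \eqref{coreq} follows from Theorem \ref{th1} and Proposition \ref{prop:Psi}.

If $\sigma_{j+1}/\sigma_j\to1$, then $V_j/w_j\to\infty$. Thus $\gamma=0$ and \eqref{nonexp} holds. If $\sigma_{j+1}/\sigma_j\to0$, then $V_j/w_j\to1$ and $k=o(\log V_k)$. Thus $\gamma=1$ and \eqref{nonexp} holds again. Theorem \ref{th3}(c) gives the values $1$ and $3$.
\end{proof}

\end{document}
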